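\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{\sc Limit Laws for Studentized and Likelihood Ratio Scan Statistics of Empirical Distributions in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limiting distribution of the Studentized scan statistic of $n$ uniform points in $[0,1]^d$, for every $d$, when the scan runs over axis-parallel boxes of all sizes and shapes. Ying and Zhou treated the case $d=1$. We also obtain limit laws, with explicit constants, for all power divergence scans. These include the likelihood ratio scan with any minimum number of points per box, from two up to an arbitrary power of $\log n$. The main tool is a Poisson limit theorem for general count boundaries, which covers moderate and large deviations together.
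\end{abstract}

\section{Introduction}

A scan statistic looks for a cluster in a point cloud by moving a window across it and recording the most surprising count. Naus \cite{naus} studied windows of a fixed length. When the size of the cluster is unknown, each window is given a score and the score is maximized over location and size. The likelihood ratio scans of Nagarwalla \cite{nag} and Kulldorff \cite{kul} are of this kind.

Let $U_1,\dots,U_n$ be iid uniform on $[0,1]^d$, with $d$ fixed. A \emph{box} is a product of $d$ compact intervals of positive length. We write $N(R)$ for the number of points in a box $R$ and $|R|$ for its volume, and we call $\lambda_R=n|R|$ its \emph{mass}. The Studentized scan statistic is
\begin{equation}\label{stud}
M_{n,d}=\sup_{R\subset[0,1]^d:\ 1\le N(R)\le n-1}\frac{N(R)-\lambda_R}{\sqrt{N(R)(1-N(R)/n)}}.
\end{equation}
For $d=1$, Ying and Zhou \cite[Theorem 1]{yz} proved a Gumbel limit for this statistic, written in terms of order statistics. Their proof represents the order statistics by an exponential random walk and then applies a theorem of Kabluchko and Wang \cite{kw}. That representation is special to the line.

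We prove the limit law of \eqref{stud} in every dimension. We then replace the Studentized score by an arbitrary power divergence. The family has a phase transition exactly at the likelihood ratio, and we give the limit laws on both sides of the transition and at the transition itself.

\subsection{Related work: point processes}

For windows of fixed size and shape, tail approximations are due to Loader \cite{loader}, Alm \cite{alm} and Chan \cite{chan}. Loader also gave large deviation approximations for the likelihood ratio scan when the window size varies but stays away from zero. Walther \cite{walther} obtained optimal detection results for scans over boxes, using critical values that depend on the size of the box. Abrams, Kleinman and Kulldorff \cite{akk} found by simulation that fitted Gumbel laws describe the null distribution of spatial likelihood ratio scans well. For boxes and a uniform background, Theorem \ref{thm:kul} proves a Gumbel limit and identifies its parameters. To our knowledge, Theorem \ref{thm:lr}, and Theorem \ref{thm:kul} with a growing minimum count of order at most $\log n$, are new even on the line. With $d=1$ and a fixed minimum count, the relevant quantity is the smallest higher order spacing, studied by Cressie \cite{cressie}.

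The power divergences are those of Cressie and Read \cite{cr}. They were used for spatial scanning by Zhang and Lin \cite{zl}, and for intervals anchored at the origin by Jager and Wellner \cite{jw}.

\subsection{Related work: signals}

For Gaussian noise, the limit law of the multiscale scan was found by Siegmund and Venkatraman \cite{sv} on the line and by Kabluchko \cite{kab} for cubes and boxes; see also \cite{sy,sac}. Kabluchko and Wang \cite{kw} treated light-tailed noise on the line. K\"onig, Munk and Werner \cite{kmw} proved a Gaussian approximation for likelihood ratio scans on a lattice, with small windows excluded. The laws below do not follow from a Gaussian approximation. Even for \eqref{stud}, the dominant scale and the constant are determined by the skewness of the counts.

\subsection{Content}

Section \ref{sec:main} contains four limit theorems, and Section \ref{sec:proof} contains their proofs.

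\section{Main results}\label{sec:main}

For $s\in\R$, define $\phi_s$ on $(0,\infty)$ by $\phi_s(1)=\phi_s'(1)=0$ and $\phi_s''(y)=y^{s-2}$. The score of a count $k$ against a mass $\lambda<k$ is
\[
D_s(k,\lambda)=\lambda\,\phi_s\Big(\frac k\lambda\Big)+(n-\lambda)\,\phi_s\Big(\frac{n-k}{n-\lambda}\Big),
\]
and $D_s(k,\lambda)=0$ if $\lambda\ge k$. Thus $\sqrt{2D_{-1}}$ is the Studentized score, $D_1$ is the log likelihood ratio, and $\sqrt{2D_2}$ is the standardized (Pearson) score. For $\kappa\in\{0,1\}$ and an integer $m\ge1$, let
\[
T_n^{s,\kappa}(m)=\sup\big\{D_s(N(R)-\kappa,\lambda_R):\ R\subset[0,1]^d,\ m\le N(R)-\kappa\le n-1\big\}.
\]
The choice $\kappa=0$ uses the raw count. The choice $\kappa=1$ follows the convention of \cite{yz}, where the interval between the $i$th and $j$th order statistics has count $j-i$.

\subsection{Studentized scan statistics}

\begin{thm}\label{thm:stud}
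Let $d\ge1$, $s<1$ and $\kappa\in\{0,1\}$. For every $\tau\in\R$,
\[
\lim_{n\to\infty}\P\Big\{T_n^{s,\kappa}(1)\le\log n+\big(3d-\tfrac92\big)\log\log n+\tau\Big\}
=\exp\Big\{-\frac{9e^{-\tau}}{2\sqrt\pi\,(d-1)!\,(1-s)^2}\Big\}.
\]
In particular, taking $s=-1$,
\[
\lim_{n\to\infty}\P\Big\{M_{n,d}\le\sqrt{2\log n}+\frac{(6d-9)\log\log n}{2\sqrt{2\log n}}+\frac{\tau}{\sqrt{2\log n}}\Big\}
=\exp\Big\{-\frac{9e^{-\tau}}{8\sqrt\pi\,(d-1)!}\Big\}.
\]
\end{thm}

\begin{rem}
For $d=1$, the statistic $M_n^+$ of \cite{yz} satisfies $T_n^{-1,1}(1)\le\frac12(M_n^+\vee0)^2\le T_n^{-1,0}(1)$. So Theorem \ref{thm:stud} contains their Theorem 1, with one correction: the constant is $9/(8\sqrt\pi)$, not $8/(9\sqrt\pi)$. The latter value comes from the closed form printed in Theorem 1.1 of the arXiv version of \cite{kw}. Integrating the intensity in Theorem 1.2 of that paper gives $9/(8\sqrt\pi)$, in agreement with our result.
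\end{rem}

\subsection{Likelihood ratio scan statistics}

The constant in Theorem \ref{thm:stud} diverges as $s\uparrow1$. The behavior at $s=1$ is described by the function
\[
\psi_d(\theta)=\frac{\sqrt{\theta-1+e^{-\theta}}}{\sqrt{2\pi}\,(d-1)!}\Big(\frac{e^\theta-1-\theta}{\theta e^\theta-e^\theta+1}\Big)^{2d},\qquad\theta>0.
\]
It is bounded and is of order $\theta^{1/2-2d}$ at infinity, so it is integrable.

\begin{thm}\label{thm:lr}
Let $d\ge1$. For every $\tau\in\R$,
\[
\lim_{n\to\infty}\P\Big\{T_n^{1,1}(1)\le\log n+\big(3d-\tfrac52\big)\log\log n+\tau\Big\}
=\exp\Big\{-e^{-\tau}\int_0^\infty\psi_d(\theta)\,d\theta\Big\}.
\]
\end{thm}

With raw counts, tiny boxes around a single point have unbounded scores, so one must require $m\ge2$. Then $T_n^{1,0}(m)$ is the statistic of Nagarwalla and Kulldorff for boxes. For $x>0$, let $\vartheta(x)>0$ solve $\vartheta-1+e^{-\vartheta}=x$, and put $G(x)=\int_0^{\vartheta(x)}\psi_d(\theta)e^\theta\,d\theta$.

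\begin{thm}\label{thm:kul}
Let $d\ge1$, and let $m=m_n$ be integers with $2\le m\le(\log n)^A$ for some fixed $A$. Write $L=\log n$ and
\[
a_n=nL^{3d-5/2}\,e^{-L/m}G(L/m)\cdot\frac{\sqrt{2\pi m}\,(m/e)^m}{m!}\cdot\frac{L/m^2}{1-e^{-L/m^2}}.
\]
For every $\tau\in\R$,
\[
\lim_{n\to\infty}\P\Big\{\Big(1-\frac1m\Big)T_n^{1,0}(m)\le\log a_n+\tau\Big\}=\exp(-e^{-\tau}).
\]
\end{thm}

\begin{rem}
Directly from the definition of $G$,
\begin{equation}\label{G}
G(x)\sim\frac{x}{2\sqrt\pi\,(d-1)!}\quad(x\to0),\qquad
G(x)\sim\frac{x^{1/2-2d}e^{x+1}}{\sqrt{2\pi}\,(d-1)!}\quad(x\to\infty).
\end{equation}
In particular,
\begin{equation}\label{an}
a_n\sim\frac{nL^{d-1}}{(d-1)!}\,\frac{m^{m+2d-2}e^{1-m}}{m!\,(1-e^{-L/m^2})}\qquad\text{if }m=o(L).
\end{equation}
\end{rem}

\subsection{Standardized scan statistics}

For $s>1$ the limit is of Fr\'echet type unless small counts are excluded.

\begin{thm}\label{thm:pear}
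Let $d\ge1$ and $s>1$. For every $\tau>0$,
\begin{equation}\label{fre}
\lim_{n\to\infty}\P\Big\{s(s-1)\,T_n^{s,1}(1)\le\Big(\frac{n(4\log n)^{d-1}}{(d-1)!\,\tau}\Big)^{s-1}\Big\}=e^{-\tau}.
\end{equation}
If $m=\lceil A(\log n)^3\rceil$ with $A>0$, then for $\kappa\in\{0,1\}$ and $\tau\in\R$,
\begin{equation}\label{cut}
\lim_{n\to\infty}\P\Big\{T_n^{s,\kappa}(m)\le\log n+\big(3d-\tfrac92\big)\log\log n+\tau\Big\}=\exp\{-c_s(A)e^{-\tau}\},
\end{equation}
where
\[
c_s(A)=\frac1{2\sqrt\pi\,(d-1)!}\int_A^\infty\exp\Big(\frac{\sqrt2\,(s-1)}{3\sqrt a}\Big)\frac{da}{a^2}.
\]
\end{thm}

For $d=1$ and $s=2$, these are the two limits in \cite[Theorem 3]{yz}.

\begin{rem}
The proofs show which boxes dominate $T_n^{s,1}(1)$. They hold on the order of $(\log n)^3$ points if $s<1$, on the order of $\log n$ points if $s=1$, and two points if $s>1$. All four theorems concern an excess of points. We do not treat scans for a deficit, or rates of convergence.
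\end{rem}

\section{Proofs of Main Results}\label{sec:proof}

We use two standard inequalities besides those of Doob and Bernstein.
\begin{itemize}
\item Cairoli's inequality \cite{cai}: a nonnegative $d$-parameter submartingale $X$ on $[0,1]^d$, for the filtration of a random measure with independent increments, satisfies $\E\sup_zX_z^2\le4^d\,\E X_{(1,\dots,1)}^2$.
\item The Chen--Stein bound \cite[Theorem 1]{agg}: if each indicator $X_\alpha$ in a finite family is independent of the collection of those outside a neighborhood $B_\alpha\ni\alpha$, then
\[
\Big|\P\Big(\sum_\alpha X_\alpha=0\Big)-e^{-\sum_\alpha\E X_\alpha}\Big|\le\sum_\alpha\sum_{\alpha'\in B_\alpha}\E X_\alpha\,\E X_{\alpha'}+\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\E X_\alpha X_{\alpha'}.
\]
\end{itemize}

\subsection{Preliminaries}

Write $L=\log n$, $\ell=\log L$ and $\bar N(S)=N(S)-n|S|$. Positive constants $c,C$ may change from line to line, and ``whp'' means with probability tending to one. In the \emph{Poisson model}, $N$ counts the points of a Poisson process of intensity $n$ on all of $\R^d$, and $n$ need not be an integer.

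For $\theta>0$ put
\[
h(\theta)=\theta e^\theta-e^\theta+1,\qquad H(\theta)=e^\theta-1-\theta,\qquad\beta(\theta)=(e^\theta-1)/\theta.
\]
Comparison of power series and differentiation give
\begin{equation}\label{elem}
\begin{gathered}
\theta^2/2\le H\le h\le(1+\theta)H,\qquad h\le\theta^2e^\theta/2,\qquad h+H=\theta(e^\theta-1),\\
\beta'=h/\theta^2,\qquad H'/H\le1+2/\theta.
\end{gathered}
\end{equation}
Let $g$ be the $d$-fold convolution power of $(1-e^{-y})\mathbf 1\{y>0\}$. Then $g(y)\le y^{d-1}/(d-1)!$, and the two sides are asymptotically equal as $y\to\infty$.

If a box has a marked vertex, we call its sub-boxes containing that vertex \emph{anchored}.

\begin{lem}\label{lem:max}
Let $B$ be a box of mass at most $v$ with a marked vertex. In the Poisson model, and for the sample if $B\subset[0,1]^d$,
\[
\P\Big\{\sup_{B'\subset B\ \mathrm{anchored}}|\bar N(B')|\ge2\sqrt{vx}+2x\Big\}\le Ce^{-x},\qquad x>0.
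\]
\end{lem}

\begin{proof}
In the Poisson model, Cairoli's inequality gives $\E\sup_{B'}e^{\pm u\bar N(B')}\le4^de^{vu^2}$ for $0<u\le1$. Apply Markov's inequality with $u=\min(1,\sqrt{x/v})$. The upper and lower deviation events are monotone in the point configuration, and $n$ is a median of the Poisson law with mean $n$. So their probabilities for the sample are at most twice those in the Poisson model.
\end{proof}

The next lemma removes boxes with many points.

\begin{lem}\label{lem:large}
Fix $s\in\R$, $\kappa\in\{0,1\}$ and $A>0$. If $K$ is large enough, then whp every box with $L^K\le N(R)-\kappa\le n-1$ satisfies $D_s(N(R)-\kappa,\lambda_R)\le L-A\ell$.
\end{lem}

\begin{proof}
Let $\lambda_R\ge L^6$, let the $i$th side of $R$ have length in $(2^{-j_i-1},2^{-j_i}]$, and put $q=2^{-\sum j_i}$. There are $O(L^d)$ possible vectors $j$. Round the $i$th side inward to the grid of mesh $2^{-j_i}/\lceil L^4\rceil$, obtaining a box $R_0$. For each $j$ there are at most $CL^{8d}/q$ possible $R_0$. The set $R\setminus R_0$ splits into at most $3^d-1$ anchored sub-boxes of boxes that are determined by $(j,R_0)$ and have mass at most $nqL^{-4}$.

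Take $x=\log(1/q)+10d\ell$. Apply Lemma \ref{lem:max} to these pieces, and Bernstein's inequality $\P\{\bar N(R_0)>\sqrt{2\lambda_{R_0}x}+x\}\le e^{-x}$ to $R_0$. By a union bound, whp $\bar N(R)\le\sqrt{2\lambda_Rx}\,(1+CL^{-2})$ for all such $R$. Hence whp
\begin{equation}\label{unif}
\frac{\bar N(R)_+^2}{2\lambda_R}\le\log\frac1{|R|}+11d\ell\qquad\text{whenever }\lambda_R\ge L^6.
\end{equation}
Let $K\ge7$. On this event, a box with at least $L^K$ points has mass at least $L^K/2$. Otherwise we could enlarge it to mass $L^K/2$ and contradict \eqref{unif}. If also $|R|\le1/2$, Taylor's formula bounds its score by
\[
(1+CL^{-2})\frac{\bar N(R)_+^2}{2\lambda_R(1-|R|)}\le\log\frac1{|R|}+23d\ell\le L-(K-23d)\ell+1.
\]

It remains to show that the scores of boxes with $|R|>1/2$ are uniformly $O_P(\ell)$. Put $w=n-\lambda_R$ and $k'=n-N(R)+\kappa\ge1$. The score vanishes unless $k'<w$. The complement of $R$ in the cube is a union of $2d$ slabs along the faces of the cube. One of them has mass at least $w/(2d)$, and it holds at most $k'$ points. Univariate uniform order statistics satisfy $\max_inU_{(i)}/i=O_P(1)$, by their exponential representation and the strong law. Therefore $w/k'=O_P(1)$ uniformly in $R$. By Taylor's formula the score is then at most $O_P(1)(w-k')^2/w$.

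This suffices if $w\le\ell$. If $w>\ell$, use $w-k'\le\bar N(R)$. By inclusion and exclusion, $\bar N(R)$ is a signed sum of at most $3^d-1$ terms $\bar N(B')$, where $B'$ has mass at most $w$ and shares a vertex with the cube. Round each side of $B'$ up to the smallest power of $2$ that is at least $1/n$ and at least that side. This places $B'$ in one of $O(L^d)$ fixed boxes, of mass at most $2^dw+2$. Lemma \ref{lem:max} with $x=(d+1)\ell$ gives, whp, $|\bar N(R)|\le C\sqrt{w\ell}$ for all such $R$, as required.
\end{proof}

Boxes of very small mass are handled by counting subsets, in the spirit of Silverman and Brown \cite{sb}. Let $V_k$ be the least mass of the bounding box of $k$ sample points. Let $\pi_k(\lambda)$ be the expected number of $k$-subsets of the sample whose bounding box has mass at most $\lambda$.

\begin{lem}\label{lem:sparse}
Uniformly in $2\le k\le L$ and $0<\lambda\le1$,
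\begin{equation}\label{pi}
\P(V_k\le\lambda)\le\pi_k(\lambda)\sim\frac{n\,(\log(n/\lambda))^{d-1}}{(d-1)!}\,\frac{k^d(k-1)^{d-1}\lambda^{k-1}}{k!}.
\end{equation}
Let $\mathcal K\subset[2,L]$ be a set of integers, and let $0<\lambda_k\le L^{-d-1}$ for $k\in\mathcal K$, all depending on $n$. If $\sum_{k\in\mathcal K}\pi_k(\lambda_k)\to\Lambda<\infty$, then $\P(V_k>\lambda_k\text{ for all }k\in\mathcal K)\to e^{-\Lambda}$.
\end{lem}

\begin{proof}
Minus the logarithm of the range of $k$ uniform variables has density $k(k-1)e^{-(k-1)y}(1-e^{-y})$. Hence
\[
\pi_k(\lambda)=\binom nk\{k(k-1)\}^d\int_{\log(n/\lambda)}^\infty e^{-(k-1)y}g(y)\,dy,
\]
which gives \eqref{pi}.

For $\alpha\subset\{1,\dots,n\}$ with $|\alpha|\in\mathcal K$, let $X_\alpha$ indicate that the corresponding bounding box has mass at most $\lambda_{|\alpha|}$. Two subsets are neighbors if they intersect. The first Chen--Stein sum is $O(L^2/n)$.

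In the second sum we may assume $|\alpha'|\ge|\alpha|$, at the cost of a factor $2$. Then $j=|\alpha'\setminus\alpha|\ge1$ and $|\alpha\setminus\alpha'|\le j$. Given $\alpha$ and $j$, there are therefore at most $(L+1)^jn^j$ choices of $\alpha'$. Fix a sample point $u$ with index in $\alpha\cap\alpha'$. If $X_{\alpha'}=1$, the $j$ new points all lie in
\[
\Big\{x\in[0,1]^d:\ \prod_i|x_i-u_i|\le L^{-d-1}/n\Big\},
\]
a set of volume at most $CL^{-2}/n$. So the second sum is $O(\sum_{j\ge1}(C/L)^j)=o(1)$.
\end{proof}

The last lemma describes the effect of moving one face of a box.

\begin{lem}\label{lem:face}
Let $\mathcal N$ be a unit rate Poisson process and let $\theta>0$. With $\beta=\beta(\theta)$ and $H=H(\theta)$, put $\xi(v)=\max_{0\le y\le v}\{\mathcal N(y)-\beta y\}$. Then, for $v,x>0$ and an absolute constant $C$,
\[
\big|\E e^{\theta\xi(v)}-1-Hv\big|\le2\sqrt{2Hv},\qquad
\E\big[e^{\theta\xi(v)};\,\theta\xi(v)>x\big]\le(2+\theta)\exp\Big\{CHv-\frac x{1+\theta}\Big\}.
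\]
\end{lem}

\begin{proof}
For the first bound we use the martingale of Kella and Whitt \cite{kewh}. Put $X(y)=\mathcal N(y)-\beta y$, so that $e^{\theta X}$ is a martingale, and put $S(v)=-\inf_{y\le v}X(y)$. The process $S$ is continuous, satisfies $S(v)\le\beta v$, and grows only when $X+S=0$. Integration by parts gives
\[
e^{\theta(X(v)+S(v))}=1+\int_0^ve^{\theta S}\,d(e^{\theta X})+\theta S(v).
\]
By time reversal, $X(v)+S(v)$ has the law of $\xi(v)$. So $\E e^{\theta\xi(v)}=1+\theta\,\E S(v)$. Moreover $|S(v)-(\beta-1)v|\le\sup_{y\le v}|\mathcal N(y)-y|$, and the right side has mean at most $2\sqrt v$. Now use $\theta(\beta-1)=H$ and $\theta^2\le2H$.

For the second bound, let $\eta=\theta/(1+\theta)$. By \eqref{elem}, $H(\theta+\eta)\le e^3H$. Doob's inequality for the submartingale $e^{(\theta+\eta)X}$, together with $\beta\ge1$, gives $\P\{\xi(v)>z\}\le\exp\{e^3Hv-(\theta+\eta)z\}$. Integrating this tail gives the claim.
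\end{proof}

\subsection{A Poisson limit for general boundaries}

Consider an interval $J=[\lambda_-,\lambda_+]$ with $\lambda_+\ge2\lambda_-$, and a $C^1$ function $b(\lambda)>\lambda$ on $J^*=[\lambda_-/2,2\lambda_+]$. Both depend on $n$. Put
\[
\theta(\lambda)=\log\frac{b(\lambda)}\lambda,\qquad I(\lambda)=\lambda h(\theta(\lambda))=b\log\frac b\lambda-b+\lambda.
\]
We call $(b,J)$ \emph{admissible} if, for some constant $C_0$ and all large $n$,
\[
J^*\subset[L^{-C_0},L^{C_0}]\qquad\text{and}\qquad|I(\lambda)-L|+|\lambda I'(\lambda)|\le C_0\ell\quad\text{on }J^*.
\]
A box is \emph{high} if $N(R)\ge b(\lambda_R)$. Let $E(b,J)$ be the event that some box $R\subset[0,1]^d$ with $\lambda_R\in J$ is high.

\begin{prop}\label{prop}
Let $(b,J)$ be admissible, and put
\[
f(\lambda)=\frac{(\lambda H(\theta))^{2d}\,e^{-I}}{\lambda^2\,\theta\sqrt{2\pi b}},\qquad
\Lambda_n=\frac{nL^{d-1}}{(d-1)!}\int_Jf(\lambda)\,d\lambda.
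\]
If $\Lambda_n\to\Lambda\in[0,\infty)$, then $\P\{E(b,J)\}\to1-e^{-\Lambda}$.
\end{prop}

The plan is to compute the probability of finding a high box in a small cell of boxes, and then to integrate over all cells. The integration also averages out the integer nature of the counts. High boxes in a small cube come in a single tight cluster, so the integral recovers the probability that there is one.

This is a variant of the sojourn and clumping ideas of Berman \cite{berman} and Aldous \cite{aldous}. The invariant measure $\mu$ and the splitting into $2d$ independent faces appear for Gaussian noise in \cite{kab}. The local change of measure, and the tilt by $\theta/2$ for pairs of windows, appear for fixed windows in \cite{chan}.

\paragraph{Step 1: Regularity and Poissonization.}
On $J^*$ we have $\lambda h(\theta)\sim L$. By \eqref{elem},
\begin{equation}\label{size}
L^{-C}\le\theta\le C\ell,\quad \frac{cL}{\ell}\le\lambda H\le2L,\quad \frac{cL}{\ell}\le b\le L^C,\quad\theta^2b\ge L,\quad\lambda\beta\ge\frac{cL}{\ell^2}.
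\end{equation}
Differentiating the two expressions for $I$ gives $I'=h+\lambda\theta'\theta e^\theta$ and $b'=\beta(\theta)+I'/\theta$. Since $I'=o(h)$ and $h\le\theta(e^\theta-1)$, we obtain
\begin{equation}\label{der}
|\lambda\theta'|\le2\min(1,\theta),\qquad|\lambda b'|\le3b,\qquad|\lambda f'|\le C\ell f.
\end{equation}
Put $\delta=L^{-0.9}$, fix $\lambda_0\in[\frac23\lambda_-,\frac32\lambda_+]$, and write $\theta_0=\theta(\lambda_0)$. For $\lambda=(1+O(\delta))\lambda_0$, the identity $\beta'=h/\theta^2$ and \eqref{der} give
\[
\theta_0\,|b'(\lambda)-\beta(\theta_0)|\le C(\delta L+\ell)/\lambda_0.
\]
Since $\delta^2L+\delta\ell\to0$, it follows that, uniformly,
\begin{equation}\label{lin}
b(\lambda)=b(\lambda_0)+\beta(\theta_0)(\lambda-\lambda_0)+o(1/\theta_0).
\end{equation}

The sample can be coupled so that whp it lies between Poisson processes on the cube with intensities $n_\pm=n\pm n^{2/3}$. The event $E(b,J)$ is increasing in the configuration. When masses are measured with $n_\pm$, it has boundary $b(\lambda n/n_\pm)$ and interval $(n_\pm/n)J$. This rescaling changes $\theta$, $I$ and $\lambda I'$ by $O(L^Cn^{-1/3})$. It therefore preserves admissibility and the limit of $\Lambda_n$. So it suffices to work in the Poisson model, which we do until the end of the proof.

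\paragraph{Step 2: One cell.}
For $z\in[0,\infty)^{2d}$, let $R_z$ be obtained from $R$ by moving the $j$th face outward by $z_j$ times the length of the side perpendicular to it. The \emph{cell} of $R$ is $\cC_\delta(R)=\{R_z:z\in[0,\delta]^{2d}\}$. The probability that it contains a high box depends only on $\lambda_R$; call it $p(\lambda_R)$.

In this step $\theta,\beta,H,b,I$ are evaluated at $\lambda_0$ unless an argument is shown. We claim that, uniformly in $\lambda_0$,
\begin{equation}\label{cell}
\int_0^1p(\lambda_0-u/\beta)\,du\sim\sigma\,(\delta\lambda_0H)^{2d}=\delta^{2d}\lambda_0^2f(\lambda_0),\qquad\text{where }\sigma=\frac{e^{-I}}{\theta\sqrt{2\pi b}}.
\end{equation}

Let $u$ be uniform on $[0,1]$ and let $R$ have mass $\lambda=\lambda_0-u/\beta$. By \eqref{size}, $\lambda=(1+o(\delta))\lambda_0$. The box $R_z$ consists of $R$, of $2d$ slabs with masses $\lambda z_j$, and of corner pieces that protrude from $R$ in at least two coordinates. Each corner piece is an anchored sub-box $B'$ of one of at most $3^d$ fixed boxes $B$, each of mass at most $\delta^2\lambda_0$. Put
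\[
Z=N(R)-b+u,\qquad\Xi=\sum_{j=1}^{2d}\xi_j(\delta\lambda),\qquad
\Delta=\varepsilon_n+\theta\sum_B\sup_{B'}\big|N(B')-\beta\lambda_{B'}\big|.
\]
Here the $\xi_j$ are the independent copies of $\xi$ defined by the slabs, and $\varepsilon_n\to0$ bounds $\theta$ times the error in \eqref{lin}. By \eqref{lin}, the cell contains a high box if $Z+\Xi-\Delta/\theta\ge0$, and only if $Z+\Xi+\Delta/\theta\ge0$.

Given $u$, the variables $Z,\Xi,\Delta$ are independent, and the last two are stochastically increasing in $\lambda$. Write $F(x)=\P(Z\ge-x)$. Let $\Xi_-$ and $\Xi_+$ correspond to $u=1$ and $u=0$, and let $\Delta_+$ correspond to $u=0$, independently of them. Then
\begin{equation}\label{sand}
\E F(\Xi_--\Delta_+/\theta)\le\int_0^1p(\lambda_0-u/\beta)\,du\le\E F(\Xi_++\Delta_+/\theta).
\end{equation}

\emph{The core.} Write $y=j-b+u$ with $j$ an integer and $0\le u<1$. Using $I=\theta b-\lambda_0(e^\theta-1)$, the density of $Z$ at $y$ is
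\[
e^{-\lambda}\frac{\lambda^j}{j!}=e^{-I-\theta y}\,e^{-\nu}\frac{\nu^j}{j!},\qquad\nu=\lambda e^\theta=b+O(1+\theta).
\]
By Stirling's formula, $e^{-\nu}\nu^j/j!\le(1+o(1))/\sqrt{2\pi b}$ for all $j$. Asymptotic equality holds when $|\theta y|\le3L^{1/4}$, because then $|j-\nu|=o(\sqrt b)$ by \eqref{size}. Hence
\begin{equation}\label{F}
F(x)\le(1+o(1))\,\sigma e^{\theta x}\ \text{ for all }x,\qquad F(x)\sim\sigma e^{\theta x}\ \text{ for }|\theta x|\le2L^{1/4}.
\end{equation}

\emph{The faces.} By \eqref{size}, $cL^{0.1}/\ell\le\delta\lambda_0H\le2L^{0.1}$. Lemma \ref{lem:face} gives $\E e^{\theta\Xi_\pm}\sim(\delta\lambda_0H)^{2d}$. By its second bound, this remains true if each $\theta\xi_j$ is restricted to be at most $L^{1/4}/(2d)$.

\emph{The corners.} We show that $\E e^{\Delta_+}\to1$. The boxes $B$ contribute independently, so consider one of them, with mass $v\le\delta^2\lambda_0$. Suppose first that $\theta\ge L^{-1/4}$. The contribution is at most $\theta N(B)+\theta\beta v$, whose exponential moment is $\exp\{2v(e^\theta-1)\}$. By \eqref{elem}, $v(e^\theta-1)\le2\delta^2I/\theta\to0$.

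Suppose next that $\theta<L^{-1/4}$. The contribution is at most $Hv+\theta\sup_{B'}|\bar N(B')|$. Here $\theta\to0$ and $\theta^2v\le2Hv\le4\delta^2L\to0$, so Lemma \ref{lem:max} shows that its exponential moment tends to $1$. Thus $\E e^{\Delta_+}\to1$, and also $\Delta_+\to0$ in probability, since $\Delta_+\ge0$.

Inserting these three estimates in \eqref{sand} proves \eqref{cell}.

\paragraph{Step 3: Upper bound.}
On the set of boxes $\prod_i[x_i,y_i]$ consider the measure
\[
\mu(dR)=\prod_{i=1}^d\frac{dx_i\,dy_i}{(y_i-x_i)^2}.
\]
It is invariant under increasing affine maps of each coordinate. Mapping $R'$ to the unit cube shows that, as $\eta\to0$ and uniformly in $R'$,
\begin{equation}\label{vol}
\mu(\cC_\eta(R'))\sim\eta^{2d},\qquad\mu\{R:R'\in\cC_\eta(R)\}\sim\eta^{2d}.
\end{equation}
For a cube $Q$, passing to logarithmic side lengths gives
\begin{equation}\label{push}
\mu\{R\subset Q:\lambda_R\in d\lambda\}=n|Q|\,g\big(\log(n|Q|/\lambda)\big)\,\lambda^{-2}\,d\lambda.
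\end{equation}

Let $J'$ be any interval with endpoints $(1+O(\delta))\lambda_\pm$. Since $|\lambda f'|\le C\ell f$, $\delta\ell\to0$ and $\lambda_+\ge2\lambda_-$, we have $\int_{J'}f\sim\int_Jf$. Approximate $J'$ from inside and outside by unions of consecutive intervals of the form $[\lambda_0-1/\beta(\theta(\lambda_0)),\lambda_0]$. Then \eqref{cell} and \eqref{push} show that, whenever $\log|Q|=o(L)$,
\begin{equation}\label{int}
\int_{R\subset Q,\ \lambda_R\in J'}p(\lambda_R)\,\mu(dR)\sim\delta^{2d}|Q|\,\Lambda_n.
\end{equation}

Partition $[0,1]^d$ into cubes $Q$ of side $1/\lceil e^{\ell^2}\rceil$. Let $\cE_Q$ be the set of high boxes in $Q$ with mass in $J$. If $R'\in\cE_Q$ and $R'\in\cC_\delta(R)$, then $R\subset Q$ and $\lambda_R\in[(1+2\delta)^{-d}\lambda_-,\lambda_+]$. By \eqref{vol}, \eqref{int} and Markov's inequality,
\begin{equation}\label{upper}
\P(\cE_Q\ne\emptyset)\le(1+o(1))\,|Q|\,\Lambda_n.
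\end{equation}

The same argument removes the boxes that lie in no single cube. Let $Q^-$ be $Q$ shrunk about its center by the factor $1-2\delta$. If $R'$ lies in no $Q$ and $R'\in\cC_\delta(R)$, then $R$ lies in no $Q^-$. Subtracting \eqref{int} for all the $Q^-$ from \eqref{int} for $[0,1]^d$ leaves $o(\delta^{2d})$. So whp every high box in $[0,1]^d$ with mass in $J$ belongs to some $\cE_Q$.

\paragraph{Step 4: Lower bound.}
Fix $Q$, and let $Y$ be the $\mu$-measure of
\[
\big\{R\subset Q^-:\ \lambda_-\le\lambda_R\le(1+2\delta)^{-d}\lambda_+,\ \cC_\delta(R)\text{ contains a high box}\big\}.
\]
The high boxes appearing here belong to $\cE_Q$, and $\E Y\sim\delta^{2d}|Q|\Lambda_n$ by \eqref{int}.

We use the affine invariant metric $\rho(R_1,R_2)=|R_1\triangle R_2|/|R_1\cup R_2|$, and put $\gamma=L^{-0.95}=o(\delta)$. Call a box \emph{nearly high} if $N(R)\ge b(\lambda_R)-1$. Let $W$ be the $\mu\otimes\mu$-measure of the pairs of nearly high boxes that lie in the concentric cube $3Q$, have masses in $J^*$, and are at distance at least $\gamma/2$. We claim that
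\begin{equation}\label{YW}
Y\le(1+o(1))\,\delta^{2d}\,\mathbf 1\{\cE_Q\ne\emptyset\}+L^CW.
\end{equation}

Suppose that $\cE_Q$ is nonempty with diameter at most $2\gamma$. Map one of its members to the unit cube. The endpoints of all other members are then within $3\gamma$ of those of the unit cube. So each of the $2d$ endpoints of a box counted by $Y$ is confined to an interval of length $\delta+O(\gamma)$. This gives $Y\le(1+o(1))\delta^{2d}$.

Suppose instead that the diameter exceeds $2\gamma$. For each $R$ counted by $Y$ there are $R_1\in\cC_\delta(R)\cap\cE_Q$ and $R_2\in\cE_Q$ with $\rho(R_1,R_2)>\gamma$. Let $\eta=L^{-C_1}$ with $C_1$ large. Enlarging a box cannot lower its count, and $|\lambda b'|\le L^C$. Hence all pairs in $\cC_\eta(R_1)\times\cC_\eta(R_2)$ are counted by $W$. So the pairs counted by $W$ whose first member lies in $\cC_{2\delta}(R)$ have measure at least $\eta^{4d}/2$. Integrating over $R$ and using \eqref{vol} gives $\eta^{4d}Y/2\le W$. This proves \eqref{YW}.

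We now bound $\E W$. Take boxes $R_1,R_2$ with masses $\lambda_1\ge\lambda_2$ in $J^*$, and write $\theta_i=\theta(\lambda_i)$, $I_i=I(\lambda_i)$ and $\omega=n|R_1\cap R_2|$. Let $P_{12}$ be the probability that both are nearly high. Markov's inequality for $\exp\{\theta_1N(R_1)+\theta_2N(R_2)\}$ gives
\[
P_{12}\le\exp\big\{-I_1-I_2+\theta_1+\theta_2+\omega(e^{\theta_1}-1)(e^{\theta_2}-1)\big\}.
\]
This is at most $L^Cn^{-2}$ if $\omega\le L^{-C_2}$, for a suitable $C_2$.

For larger overlaps we halve both exponents and use
\[
e^{(x+y)/2}-1=\tfrac12(e^x-1)+\tfrac12(e^y-1)-\tfrac12(e^{x/2}-e^{y/2})^2.
\]
Keeping the last term only on $R_1\setminus R_2$ gives
\[
P_{12}\le\exp\big\{-\tfrac12(I_1+I_2-\theta_1-\theta_2)-\tfrac12(\lambda_1-\omega)(e^{\theta_1/2}-1)^2\big\}.
\]
Here $\lambda_1-\omega\ge\rho(R_1,R_2)\lambda_1/2$ and $(e^{\theta_1/2}-1)^2\ge H(\theta_1)/2$. At distance at least $\gamma/2$, \eqref{size} therefore yields $P_{12}\le L^Cn^{-1}\exp(-cL^{0.05}/\ell)$.

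By \eqref{push}, each box ranges over a set of $\mu$-measure at most $L^Cn|Q|$. Given $R_1$, the boxes $R_2$ with $\omega>L^{-C_2}$ have measure at most $L^C$. Indeed, after $R_1$ is mapped to the unit cube, each side of $R_2$ meets $[0,1]$ and has length in $[L^{-C},L^C]$. Consequently
\[
\E W\le L^C|Q|\,\big\{|Q|+\exp(-cL^{0.05}/\ell)\big\}.
\]
The term in braces is smaller than every power of $1/L$. Taking expectations in \eqref{YW}, and recalling \eqref{upper}, we get $\P(\cE_Q\ne\emptyset)=(\Lambda+o(1))|Q|$.

The $1/|Q|$ events $\{\cE_Q\ne\emptyset\}$ are independent and equally likely. So the probability that none occurs tends to $e^{-\Lambda}$. With the last conclusion of Step 3, this proves Proposition \ref{prop}. \qed

\subsection{From scores to boundaries}\label{sec:red}

We return to the sample. Put $\Psi_s(k,\lambda)=\lambda\phi_s(k/\lambda)\mathbf 1\{k>\lambda\}$, which increases in $k$ and decreases in $\lambda$. Every level $t$ used below satisfies $t\ge L-C\ell$. By Lemma \ref{lem:large}, we may restrict to $N(R)-\kappa\le k_+:=\lceil L^K\rceil$, where $K$ is any large enough constant. In this range $D_s=\Psi_s+O(k_+^2/n)$ uniformly. The claimed limits are continuous in $\tau$, so it suffices to find the limiting probability of $F_t(m,k_+)$, where
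\[
F_t(k_1,k_2)=\big\{\text{some box has }k_1\le N(R)-\kappa\le k_2\text{ and }\Psi_s(N(R)-\kappa,\lambda_R)\ge t\big\}.
\]

Define the increasing function $b_{s,t}$ by $\Psi_s(b_{s,t}(\lambda),\lambda)=t$, and let $\lambda_k=b_{s,t}^{-1}(k)$. For integers $k_1\le k_2\le k_+$ in the range of $b_{s,t}$, almost surely
\begin{equation}\label{FE}
F_t(k_1,k_2)=E\big(b_{s,t}+\kappa,[\lambda_{k_1},\lambda_{k_2}]\big).
\end{equation}
To go from left to right, enlarge a box with $N(R)-\kappa=k$ until its mass is $\lambda_k$. To go from right to left, move one face of a high box inward until exactly $\lceil b_{s,t}(\lambda_R)\rceil+\kappa$ points remain.

\paragraph{The offset.}
If $(b,J)$ is admissible, then so is $(b+1,J)$, and $f$ is multiplied by $(1+o(1))e^{-\theta}$ uniformly. Indeed, $I$ increases by $\int_b^{b+1}\log(x/\lambda)\,dx=\theta+O(1/b)$. The quantity $\lambda I'$ changes by $\lambda b'\log(1+1/b)-1=O(1)$. Finally $\theta$ changes by $O(1/b)$, which is $o(\min(1,\theta))$ because $b\theta\ge I$.

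\paragraph{The likelihood ratio boundary.}
Let $t=L+O(\ell)$, and let $J\subset[L^{-C},L^C]$ with $\lambda_+\ge2\lambda_-$. For $b_{1,t}$ we have $I\equiv t$, so this boundary is admissible. Substitute $\lambda=t/h(\theta)$, for which $b_{1,t}=te^\theta/h(\theta)$ and $\lambda^{-2}|d\lambda|=t^{-1}\theta e^\theta\,d\theta$. For the boundary $b_{1,t}+\kappa$ we obtain
\begin{equation}\label{LR}
\Lambda_n\sim ne^{-t}L^{3d-5/2}\int_{\{\theta:\ t/h(\theta)\in J\}}\psi_d(\theta)\,e^{(1-\kappa)\theta}\,d\theta.
\end{equation}
In this parametrization, $\lambda_k$ corresponds to $\theta=\vartheta(t/k)$.

As a first application take $\kappa=0$, $t=L+3d\ell$ and $J=[1,k_+]$. Then $e^\theta=O(L)$ on the domain of integration, so $\Lambda_n=O(L^{-3/2})$. By Proposition \ref{prop}, whp
\begin{equation}\label{none}
\Psi_1(N(R),\lambda_R)<L+3d\ell\qquad\text{for all boxes with }1\le\lambda_R\le k_+.
\end{equation}

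\paragraph{The other boundaries.}
Let $s\in\R$ and $t=L+(3d-\frac92)\ell+\tau$. Consider masses $\lambda=aL^3\le L^C$ with $a\ge c/\ell^2$. The ratio $y=b_{s,t}(\lambda)/\lambda$ solves $\phi_s(y)=t/\lambda$. Therefore
\[
y-1=\sqrt{2t/\lambda}\,(1+O(\ell/L))=O(\ell/L),\qquad\lambda y'=-\phi_s(y)/\phi_s'(y)=O(\ell/L).
\]
We have $I=t\,r(y)$ with $r=\phi_1/\phi_s$. The function $r$ is analytic at $1$, with $r(1)=1$ and $r'(1)=(1-s)/3$. Hence, uniformly,
\begin{equation}\label{Is}
I=t+\frac{\sqrt2\,(1-s)}{3\sqrt a}+o(1),\qquad\lambda I'=O(\ell).
\end{equation}
So the boundary is admissible on intervals $J$ in this range with $\lambda_+\ge2\lambda_-$. Also $\theta\to0$, $\lambda H\sim L$ and $\theta\sqrt{2\pi b}\sim2\sqrt{\pi L}$. For the boundary $b_{s,t}+\kappa$, with either value of $\kappa$, it follows that
\begin{equation}\label{MD}
\Lambda_n\sim\frac{e^{-\tau}}{2\sqrt\pi\,(d-1)!}\int_{L^{-3}J}\exp\Big(\frac{\sqrt2\,(s-1)}{3\sqrt a}\Big)\frac{da}{a^2}.
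\end{equation}
Note also that $\lambda_k\sim k$ in this range.

\subsection{Proof of Theorem \ref{thm:stud}}

Let $t=L+(3d-\frac92)\ell+\tau$ and $k_-=\lceil L^3/(A_0\ell)^2\rceil$, where $A_0$ is a large constant. For $z>0$ we have $\int_0^\infty a^{-2}e^{-z/\sqrt a}\,da=2/z^2$. So \eqref{FE}, \eqref{MD} and Proposition \ref{prop} give
\[
\P\{F_t(k_-,k_+)\}\to1-\exp\Big\{-\frac{9e^{-\tau}}{2\sqrt\pi\,(d-1)!\,(1-s)^2}\Big\}.
\]

It remains to rule out a box with $k=N(R)-\kappa<k_-$ and $\Psi_s(k,\lambda_R)\ge t$. We show that such a box contradicts \eqref{none}.

Suppose that $\lambda_R<1$. Since $\phi_s'\le1/(1-s)$, we have $k\ge(1-s)t$. Enlarging $R$ to mass $1$ gives a box whose $\Psi_1$-score is at least $k\log k-k$. For large $n$ this exceeds $L+3d\ell$.

Suppose that $\lambda_R\ge1$. Necessarily $\lambda_R\le\lambda_{k_-}$. The ratio $\phi_1''/\phi_s''=y^{1-s}$ is increasing, so two applications of the monotone form of l'H\^opital's rule show that $r$ increases on $(1,\infty)$. Thus the function $I$ of the boundary $b_{s,t}$ decreases in $\lambda$ on all of $(0,\infty)$. By \eqref{Is},
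\[
\Psi_1(N(R),\lambda_R)\ge I(\lambda_R)\ge I(\lambda_{k_-})=t+\Big(\frac{\sqrt2\,(1-s)}3+o(1)\Big)A_0\ell.
\]
This exceeds $L+3d\ell$ once $A_0$ is large enough.

The first assertion follows. The second follows from $M_{n,d}=\sqrt{2T_n^{-1,0}(1)}$ by expanding the square root. \qed

\subsection{Proof of Theorem \ref{thm:lr} and Theorem \ref{thm:kul}}

For $s=1$, the mass $\lambda_k$ exists for every $k\ge1$ and satisfies
\begin{equation}\label{lk}
\lambda_k=k\exp\{-1-t/k+\lambda_k/k\}.
\end{equation}
Below we always have $t\le3L$. So $\lambda_k<1$ implies $k=O(L/\ell)$, and $\log(n/\lambda_k)=O(L)$ for all $k$.

\subsubsection{Proof of Theorem \ref{thm:lr}}

Let $\kappa=1$ and $t=L+(3d-\frac52)\ell+\tau$. Let $k_-$ be the least $k$ with $\lambda_k\ge1$. Then $\vartheta(t/k_-)\to\infty$ and $\vartheta(t/k_+)\to0$. By \eqref{FE}, \eqref{LR} and Proposition \ref{prop},
\[
\P\{F_t(k_-,k_+)\}\to1-\exp\Big\{-e^{-\tau}\int_0^\infty\psi_d\Big\}.
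\]
For $k<k_-$, \eqref{lk} and Stirling's formula give $\lambda_k^k/k!\le Ce^{-t}/\sqrt k$. By \eqref{pi},
\[
\P\{F_t(1,k_--1)\}\le\sum_{k<k_-}\pi_{k+1}(\lambda_k)\le Cne^{-t}L^{d-1}\sum_{k<k_-}k^{2d-5/2}=O(\ell^{\,3/2-2d}),
\]
which tends to zero. \qed

\subsubsection{Proof of Theorem \ref{thm:kul}}

Let $\kappa=0$ and define $t$ by $(1-1/m)t=\log a_n+\tau$. By \eqref{G}, $\log a_n=L+O(\ell)$, with a constant depending only on $d$ and $A$. Take $K>A+1$ and let $A_0$ be a large constant. By passing to subsequences, we may assume that one of the following two cases holds for all $n$.

\medskip\noindent
$\bullet$ Suppose that $m\ge L/(A_0\ell)$. Then $t=L+O(\ell)$, $\lambda_m\ge L^{-C}$, and $t/m-L/m=o(\min(1,L/m))$. The last two factors in the definition of $a_n$ tend to $1$. For $J=[\lambda_m,\lambda_{k_+}]$, \eqref{LR} and \eqref{G} give
\[
\Lambda_n\sim ne^{-t}L^{3d-5/2}\{G(t/m)-G(t/k_+)\}\sim ne^{-t}L^{3d-5/2}G(L/m)\sim a_ne^{-(1-1/m)t}=e^{-\tau}.
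\]
Now apply \eqref{FE} and Proposition \ref{prop}.

\medskip\noindent
$\bullet$ Suppose that $m<L/(A_0\ell)$. Then $t/m\ge(1-o(1))A_0\ell$, so $t=\log a_n+\tau+t/m\ge L+3d\ell$ if $A_0$ is large. A box with $k$ points and $\Psi_1$-score at least $t$ can be enlarged to mass $\lambda_k$, and its score remains at least $t$. Hence \eqref{none} rules out all $k\le k_+$ with $\lambda_k\ge1$.

For the remaining $k\ge m$, put $q_k=\pi_k(\lambda_k)$. By \eqref{pi} and \eqref{lk}, uniformly,
\begin{equation}\label{qk}
q_k\sim\frac{n}{(d-1)!}\Big\{\Big(1-\frac1k\Big)\log\frac n{\lambda_k}\Big\}^{d-1}\frac{k^{k+2d-2}e^{1-k}}{k!}\,e^{-(1-1/k)(t-\lambda_k)}.
\end{equation}
For $m\le k\le2m$ we have $\lambda_k\le Le^{-t/(2m)}\le L^{-d-1}$ if $A_0$ is large. Also $\log(n/\lambda_m)=L+t/m+O(\ell)\sim Lm/(m-1)$. Comparing \eqref{qk} with \eqref{an} gives
\[
q_m\sim e^{-\tau}(1-e^{-L/m^2}).
\]
For $k>2m$, \eqref{qk} gives $q_k\le CL^{2d}e^{-t/(2m)}q_m$. There are at most $L$ such terms, so their sum tends to zero if $A_0$ is large.

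For $0\le j\le m$, \eqref{qk} gives $q_{m+j}\le Ce^{-jt/(2m^2)}q_m$. Along a subsequence on which $m$ is bounded, only $j=0$ contributes in the limit, and $q_m\to e^{-\tau}$. Along a subsequence on which $m\to\infty$, we have $t\sim L$. For fixed $M$ and $j\le Mm^2/L$ we then have $j=o(m)$, so $q_{m+j}\sim e^{-jL/m^2}q_m$ uniformly. The terms with $Mm^2/L<j\le m$ sum to at most $Ce^{-M/3}$. Letting $M\to\infty$, we find in both cases that
\[
\sum_{k=m}^{2m}q_k\to e^{-\tau}.
\]
Almost surely, $F_t(m,2m)$ occurs if and only if $V_k\le\lambda_k$ for some $k\in[m,2m]$. Lemma \ref{lem:sparse} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:pear}}

The limit \eqref{cut} follows from \eqref{FE}, \eqref{MD} and Proposition \ref{prop} with $J=[\lambda_m,\lambda_{k_+}]$, because $\lambda_m/L^3\to A$.

For \eqref{fre}, put $\lambda=(d-1)!\,\tau/\{n(4L)^{d-1}\}$. Then $\log(n/\lambda)\sim2L$, so $\pi_2(\lambda)\to\tau$. By Lemma \ref{lem:sparse}, $\P(V_2>\lambda)\to e^{-\tau}$. Since $\phi_s(y)\sim y^s/\{s(s-1)\}$ as $y\to\infty$, the largest score of a box with two points is
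\[
(1+o_P(1))\,\frac{V_2^{1-s}}{s(s-1)}.
\]
Next, $\pi_3(n^{-2/3})\to0$. So whp every box with between $3$ and $k_++1$ points has mass at least $n^{-2/3}$, and hence score at most $L^Cn^{2(s-1)/3}=o(n^{s-1})$. Boxes with more points are covered by Lemma \ref{lem:large}. This proves \eqref{fre}. \qed

\end{document}
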